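# Repeated Markov sampling improves the learning rate of extreme learning machine

Claude

*Autonomous unpublished manuscript*

**Abstract.** Markov sampling selects the training set of an extreme learning machine (ELM) by a chain that prefers samples on which a pilot ELM has small loss. The known bounds for Markov samples at best match those for independent samples, so they give no reason to use it. This paper studies what the method learns when it is repeated, each ELM serving as the next pilot. With local hidden nodes and suitable regularization, the output nearly solves a nonlocal Allen–Cahn equation on the dataset. We prove that every approximate solution locates the decision boundary. Consider $M$ samples with uniform inputs in dimension $d\ge2$, a $C^2$ boundary, and a possibly discontinuous regression function that grows linearly away from it. The excess misclassification risk is then at most $M^{-\min\{4/(d+5),\,2/(d+1)\}}$ up to logarithms. This rate is minimax optimal for $d=2,3$. In every dimension it beats the rate $M^{-2/(d+2)}$ that limits ELM with random sampling.

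**Keywords:** Extreme learning machine; Markov sampling; Learning rate; Decision boundary

## 1. Introduction

An extreme learning machine (ELM) draws its hidden nodes at random and fits its output weights by least squares [7]. Its learning rates for independent samples were studied in [11]. Yuan et al. [19] extended the analysis to uniformly ergodic Markov chains (u.e.M.c.). Following [18], they generated such a chain from a dataset by accepting samples according to $e^{-\ell}$, where $\ell$ is the square loss of a pilot ELM. They reported that this usually lowers the misclassification rate.

The bounds in [18,19] cannot explain an advantage. Like later analyses of dependent data (see, e.g., [8,20]), they concern the cost of dependence. They also measure risk under the stationary distribution of the chain, which this sampler changes. Selection that depends on labels shifts the log-odds [5]. Here a pilot $f$ turns the regression function $f_\rho$ into $\tanh(\operatorname{artanh}f_\rho+2f)$, so the sampler reinforces the pilot's decisions, including the wrong ones. If the procedure is repeated on one dataset, as proposed for support vector machines in [21], does it lock in these errors or correct them?

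We show that it can correct them at a rate that ELM with random sampling cannot attain. Informally, reinforcement creates two stable phases and the hidden nodes give their interface a surface tension. The tension averages the label noise along the decision boundary, although the nodes are isotropic.

Several ingredients are known. Reweighting by $e^{-\ell}$ is the half-quadratic iteration for the correntropy loss, which has been used for classification [15] and for ELM [17]. The limiting equation resembles that of the Kac–Ising model [3]. Phase-field classifiers appear in [2], and consistency of perimeter-penalized classifiers is proved in [6]. The minimax rates for smooth boundaries are due to [12,16], and neural networks attain them by global minimization of the empirical misclassification risk [13].

Our contribution is a guarantee for *all approximate stationary points* of the nonconvex correntropy objective. This is what allows a sequence of least squares fits to reach the optimal rate. The proof uses shifted fronts as barriers [4] and the sliding method [1]. Its main difficulty is that the pointwise noise is polynomially larger than the force driving the barrier. The balance between the two is the one suggested by Larkin's heuristic for pinned interfaces (see [10]).

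Section 2 describes the model and the algorithm. Section 3 proves the generalization bound, Section 4 compares it with random sampling, and Section 5 concludes.

## 2. Preliminaries

Let $X=\mathbb R^d/\mathbb Z^d$ with $d\ge2$, and let $Y=\{-1,1\}$. Let $\rho$ be a distribution on $X\times Y$ with uniform marginal on $X$ and regression function $f_\rho(x)=E(y|x)$. The excess misclassification risk of $f$ is

$$\mathcal R(f)-\mathcal R^*=\int_{\{\operatorname{sign}f\ne\operatorname{sign}f_\rho\}}|f_\rho|\,dx,$$

where $\operatorname{sign}0=1$. Fix $0<R_0\le1/10$ and $0<b<1/2$.

**Definition 1.** We write $\rho\in\mathcal P$ if a nonempty compact $C^2$ hypersurface $\Sigma$ splits $X$ into open sets $X_+$ and $X_-$ with two properties. Each point of $\Sigma$ is touched by a ball of radius $2R_0$ in $X_+$ and by one in $X_-$. Moreover,

$$b\,\Delta(x)\le\pm f_\rho(x)\le\tfrac12\Delta(x)\quad\text{on }X_\pm,\qquad \Delta(x)=\min\{1,\operatorname{dist}(x,\Sigma)/R_0\}.$$

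The dataset $D=\{z_i=(x_i,y_i)\}_{i=1}^M$ is a stationary u.e.M.c. with stationary distribution $\rho\in\mathcal P$. This means that $\sup_z\|P^k(\cdot|z)-\rho\|_{TV}$ decays geometrically, and it includes i.i.d. data.

Let $\varphi\ge0$ be smooth, radial and radially nonincreasing, with integral one and support in the ball $B(0,1/2)$. Put $K=\varphi*\varphi$. Draw $\alpha_1,\dots,\alpha_n$ independently and uniformly from $[0,1]^d$. For a width $r>0$, define

$$f_\beta(x)=\beta\cdot\Phi(x),\qquad \Phi(x)=n^{-1/2}r^{-d}\big(\varphi((x-\alpha_k)/r)\big)_{k=1}^n .$$

Let $\ell(f,z)=(y-f(x))^2$, and let $\mathcal E_{\mathbf z}(f)$ be its average over a training set $\mathbf z$. The ELM with regularization parameter $\lambda$ minimizes $\mathcal E_{\mathbf z}(f_\beta)+\lambda\|\beta\|^2$. The correntropy objective is

$$J(\beta)=-\frac1M\sum_{i=1}^Me^{-\ell(f_\beta,z_i)}+\lambda\|\beta\|^2 .$$

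**Table 1.** Repeated Markov sampling.

| Step | Operation |
|---|---|
| 1 | Draw the hidden nodes and set $\beta_0=0$. Run Steps 2–4 for $k=0,\dots,T-1$. |
| 2 | Put $w_i=e^{-\ell(f_{\beta_k},z_i)}$ and $\bar w=\frac1M\sum_iw_i$. |
| 3 | Start at a uniformly chosen sample. From $z_i$, propose a uniformly chosen $z_j$ and move there with probability $\min\{1,w_j/w_i\}$, otherwise stay. Record $m$ successive states as $\mathbf z$. |
| 4 | Let $\beta_{k+1}$ be the ELM trained on $\mathbf z$ with parameter $\lambda/\bar w$. |
| 5 | Output $\hat f=f_{\beta_k}$ for the $k<T$ that minimizes $\lVert\nabla J(\beta_k)\rVert$. |

The first round is random sampling and produces the pilot. Step 3 is the plain Metropolis form of the sampler in [19]. We omit its acceptance threshold, its rule for repeated rejections and its class balancing.

**Proposition 1.** *The chain $(i_t)$ in Step 3 has stationary distribution $\pi_i=w_i/(M\bar w)$. If a vector function $v$ has $\pi$-mean zero and $\|v\|\le B$, then*

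$$E\Big\|\frac1m\sum_{t=1}^mv(i_t)\Big\|^2\le\frac{4B^2}{m\bar w}.$$

**Proof.** The chain is reversible for $\pi$. Since all weights are at most one, $P(i,j)\ge w_j/M=\bar w\pi_j$. Hence $\|P^kv\|\le2B(1-\bar w)^k$. Expand the square and sum over $k$. ∎

Throughout, we take $n,T\ge M^4$, $m\ge M^7$, and

$$L=\log M,\qquad \gamma=\min\Big\{\frac2{d+5},\frac1{d+1}\Big\},\qquad r=\Big(\frac{L^{12}}M\Big)^\gamma,\qquad \lambda=\frac1{e\Lambda}. \tag{1}$$

Here $\Lambda$ is any fixed number in $(1,1+b_1^2/4]$, where $b_1=e^{-3}b/400$. The quantity $N=Mr^d$ equals $L^{12}r^{-3/2}$ if $d=2$ and $L^{12}r^{-1}$ if $d\ge3$.

Positive constants $c,C$ depend only on $d,R_0,b,\Lambda,\varphi$ and the ergodicity constants of $D$. We assume that $M$ is sufficiently large in terms of these.

## 3. Generalization bound

We first reduce the algorithm to an equation. Set

$$\psi_y(u)=\lambda^{-1}(y-u)e^{-(y-u)^2},\qquad \mathcal Tf(x)=\frac1N\sum_{j=1}^MK\Big(\frac{x-x_j}r\Big)\psi_{y_j}(f(x_j)).$$

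**Definition 2.** A measurable $f$ is an *approximate solution* if $\sup_x|f(x)-\mathcal Tf(x)|\le r$.

**Proposition 2.** *For any $D$, with probability at least $1-C/M$, the output $\hat f$ and every $f_\beta$ with $\|\nabla J(\beta)\|\le1/M$ are approximate solutions.*

**Proof.** The product $\Phi(x)\cdot\Phi(x')$ is an average of $n$ independent terms, bounded by $Cr^{-2d}$, with mean $r^{-d}K((x-x')/r)$. By Hoeffding's inequality and a net, its deviation is uniformly at most $Lr^{-2d}/\sqrt n\le r^2$ with probability at least $1-1/M$. Fix such nodes. Then $\|\Phi\|^2\le M$. The identity

$$f_\beta(x)-\frac1M\sum_j\Phi(x)\cdot\Phi(x_j)\,\psi_{y_j}(f_\beta(x_j))=\frac{\Phi(x)\cdot\nabla J(\beta)}{2\lambda}$$

gives $|f_\beta-\mathcal Tf_\beta|\le C(M^{-1/2}+r^2)\le r$ whenever $\|\nabla J(\beta)\|\le1/M$.

Now condition on $\beta_k$ and let

$$F(\beta)=\frac1M\sum_iw_i\ell(f_\beta,z_i)+\lambda\|\beta\|^2 .$$

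Its minimizer $\bar\beta$ satisfies $\|\bar\beta\|^2\le1/\lambda$, and its Hessian is at most $CM$. Concavity of $-e^{-t}$ gives $J(\beta)-J(\beta_k)\le F(\beta)-F(\beta_k)$, and the two gradients agree at $\beta_k$.

Step 4 minimizes the strongly convex function $\bar w\mathcal E_{\mathbf z}(f_\beta)+\lambda\|\beta\|^2$. Its gradient at $\bar\beta$ is $\bar w$ times an average as in Proposition 1, with $B\le CM$. Thus $E\|\beta_{k+1}-\bar\beta\|^2\le CM^2/m$, and

$$EJ(\beta_{k+1})-J(\beta_k)\le CM^3/m-c\|\nabla J(\beta_k)\|^2/M .$$

Since $J\ge-1$ and $J(0)<0$, summation yields $E\min_{k<T}\|\nabla J(\beta_k)\|^2\le CM^{-3}$. Markov's inequality finishes the proof. ∎

In the lemmas below, all lengths are divided by $r$. The torus has side $1/r$, the regression function is $\eta(x)=f_\rho(rx)$, and $R=R_0/r$. Write

$$K_{ij}=K(x_i-x_j),\qquad \nu=\frac1N\sum_i\delta_{z_i},\qquad \bar\nu=E\nu,\qquad \nu'=\nu-\bar\nu .$$

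The $x$-marginal of $\bar\nu$ is Lebesgue measure. We use three small numbers,

$$\sigma=\sqrt r\,L^{-5},\qquad \delta=\sqrt r\,L^{-4},\qquad \delta_1=\sqrt r\,L^3 .$$

The choice (1) ensures that

$$L\big(N2^{k(d-1)}\big)^{-1/2}\le\sigma2^{-k}\qquad\text{for }1\le2^k\le r^{-1/2}. \tag{2}$$

The following Bernstein inequality is a consequence of [14, Theorem 3.4 and Proposition 3.4].

**Lemma 1.** *For bounded $v$ and $t>0$,*

$$Prob\Big\{\Big|\sum_{i=1}^M(v(z_i)-Ev)\Big|\ge t\Big\}\le2\exp\Big\{\frac{-ct^2}{M\operatorname{Var}v+t\|v\|_\infty}\Big\}.$$

Suppose $|v|\le C$ and $v$ vanishes for $x$ outside a set of volume $C\kappa$, where $\kappa\ge1$. Lemma 1 gives, with probability at least $1-2e^{-cL^2}$,

$$\Big|\int v\,d\nu'\Big|\le CL\sqrt{\kappa/N}\le C\sigma\sqrt\kappa. \tag{3}$$

We apply (3) only to functions fixed before $D$ is drawn. They form polynomially many families, each with boundedly many real parameters whose ranges and Lipschitz constants are polynomial in $M$. By nets and a union bound, all these applications hold together with probability at least $1-1/M$. We work on this event. In particular, every unit ball contains at most $CN$ inputs.

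Next write $\psi_y=g+yg_1$, where

$$g(u)=\Lambda e^{-u^2}(\sinh2u-u\cosh2u),\qquad g_1(u)=\Lambda e^{-u^2}(\cosh2u-u\sinh2u).$$

Then $g$ is odd, $g_1$ is even and $g'(0)=\Lambda$. We need three elementary facts.

- **(F1)** We have $\psi_y'\ge c$ on $[-1/4,1/4]$, and $g$ is strictly concave on $[0,1/4]$. Indeed, $te^{-t^2}$ has negative first derivative and positive third derivative on $[3/4,5/4]$.
- **(F2)** For $0<u\le0.91$, we have $0<g(u)\le\Lambda ue^{-u^2}$ and $e^{-3}\le g_1(u)\le\Lambda$. The upper bounds follow by differentiating the brackets. Positivity of $g$ follows from $\tanh1.82>0.91$.
- **(F3)** For $|\eta|\le1/2$, we have $|g+\eta g_1|\le0.9\Lambda$ on $\mathbb R$. This function is an average of $\psi_1$ and $\psi_{-1}$ with weights in $[1/4,3/4]$. Both are bounded by $\Lambda\sqrt{e/2}$. They have opposite signs on $(-1,1)$, and elsewhere one is bounded by $2e^{-3}\Lambda$.

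Hence $g$ has a unique fixed point $u_*$ in $(0,1/4)$. It satisfies $u_*\le\sqrt{\log\Lambda}\le b_1/2$ and $\theta:=g'(u_*)<1$.

Let $K_1$ be the one-dimensional marginal of $K$. The next lemma constructs a standing front of the kind used in [3].

**Lemma 2.** *There is an odd function $U$, with bounded derivatives of all orders, such that*

$$U=K_1*g(U),\qquad U(\pm\infty)=\pm u_*,\qquad 0<U'(s)\le Ce^{-c|s|},\qquad |U''|\le CU'.$$

**Proof.** The kernel $K_1$ is even and unimodal, so $K_1(s-s')\ge K_1(s+s')$ for $s,s'>0$. On odd functions bounded by $u_*$, the map $V\mapsto K_1*g(V)$ therefore preserves order on $(0,\infty)$. Its iterates from $u_*\operatorname{sign}$ are nondecreasing functions of $s$, and they form a decreasing sequence on $(0,\infty)$.

Since $g'(0)>1$, the function $\varepsilon\sin(s/a)1\{|s|\le\pi a\}$ lies below its image on $(0,\infty)$ for large $a$ and small $\varepsilon$. So the limit $U$ is a nonzero solution, and $U(\infty)=u_*$.

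We have $U'=K_1*(g'(U)U')\ge cK_1*U'$. Iterating a bounded number of times gives $U'(s)\ge c\int_{s-1}^{s+1}U'$. This implies $U'>0$ and $|U''|=|K_1'*(g'(U)U')|\le CU'$. Finally, $U'\le\frac{1+\theta}2K_1*U'$ for large $|s|$, which gives exponential decay. ∎

From now on, $f$ is an arbitrary approximate solution.

**Lemma 3.** *Let $x\in X_+$ with $\operatorname{dist}(x,\Sigma)\ge2L^2$. If this distance is at least $R/200$, then $f(x)\ge u_*$. Otherwise $|f|\le1/4$ on $B(x,L^2)$ and $f(x)\ge-u_*-C\sigma$.*

**Proof.** The function $\mathcal Tf$ is $C$-Lipschitz, so $f$ oscillates by $o(1)$ on cubes of side $\asymp1/L$. Partition the torus into such cubes. By (3), the number of samples with each label in each cube is $1+o(1)$ times its mean. Hence, uniformly,

$$f=K*\big(g(f)+\eta g_1(f)\big)+o(1). \tag{4}$$

By (F3), $|f|\le0.91$. Each step below passes from a ball centred at $x$ to the ball whose radius is smaller by one.

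In the first case, $\eta\ge b/400$ on $B(x,L)$. By (4) and (F2), a bound $f\ge a$ with $-0.91\le a\le0$ improves to

$$f\ge\Lambda a+b_1-o(1)\ge a+b_1/2.$$

Boundedly many steps give $f(x)\ge b_1/2\ge u_*$.

In the second case, $0\le\eta\le1/100$ on $B(x,2L^2)$. For $a\ge1/4$ we have $\sup_{0\le u\le a}ue^{-u^2}\le a-0.015$. Thus a bound $|f|\le a$ with $1/4\le a\le0.91$ improves to $|f|\le a-0.003$. This gives $|f|\le1/4$ on $B(x,L^2)$.

Inside that ball, (F1) and (3) improve a bound $f\ge a$ with $a\in[-1/4,-u_*]$ to

$$f\ge\mathcal Ta-r\ge g(a)-C\sigma\ge-u_*+\theta(a+u_*)-C\sigma .$$

Iterating $\lfloor L^2\rfloor-1$ times proves the last claim. ∎

We now define spherical barriers. Take a centre $x_0$ from a fixed $1/20$-net of the torus of polynomial size. Let $s_0$ be the largest integer such that $U'\ge\delta_1$ on $[-s_0,s_0]$. For $0\le t\le1$, put

$$s(x)=R/2-|x-x_0|,\qquad \Omega=\{s\ge-L^2\},\qquad A=\{|s|\le s_0+1\},$$

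$$V_t=U(s+t)-(2-t)\delta\,1\{|s|>s_0\},\qquad \omega=U'(s)+\delta\,1\{|s|>s_0\}.$$

Lemma 2 gives $s_0\to\infty$, $s_0\le CL$, and

$$\omega\asymp U'(s)\ge c\delta_1\ \text{ on }A,\qquad \omega\le C\delta_1\ \text{ on }A\cap\{|s|>s_0-1\}. \tag{5}$$

Write $\omega_i=\omega(x_i)$, and write $i\in A$ for $x_i\in A$. Define

$$a_i(t)=\partial_t\psi_{y_i}(V_t(x_i)),\qquad \xi(x,t)=\int K(x-x')\psi_{y'}(V_t(x'))\,d\nu'(x',y').$$

By (F1) and Lemma 2, $a_i\asymp\omega_i$ and $|a_i'|\le C\omega_i$. By (3), $|\xi|+|\partial_t\xi|\le C\sigma$.

Near $\Sigma$, the force $\eta$ is only of order $rL^2$, far below $\sigma$. A pointwise comparison is therefore insufficient, and we must use cancellation along the sphere. For a vector $u=(u_i)_{i\in A}$, set

$$W(u)=\frac1N\sum_{i\in A}|u_i|,\qquad W_0(u)=\frac1N\sum_{|s(x_i)|\le1}|u_i|,\qquad G(u)=\frac1{N^2}\sum_{i,j\in A}K_{ij}\omega_i|u_i-u_j| .$$

The next lemma is proved in the Appendix.

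**Lemma 4.** *Let $\zeta_i=a_i(t)\xi(x_i,t)$, or let $\zeta_i$ be the $t$-derivative of this product. For all centres, all $t\in[0,1]$ and all $u$,*

$$W(u)\le CL\big(W_0(u)+G(u)/\delta_1\big), \tag{6}$$

$$\Big|\frac1N\sum_{i\in A}\zeta_iu_i\Big|\le C\sigma\big(LG(u)+\sqrt r\,W(u)\big). \tag{7}$$

Call a centre *admissible* if $\Omega\subset X_+$ and $\operatorname{dist}(\Omega,\Sigma)\ge2L^2$. Since $\sigma=o(\delta)$, Lemmas 2 and 3 give, for such a centre,

$$f\ge V_1\quad\text{on }\Omega\cap\{s\le-L^2+1\}. \tag{8}$$

The key step is that the noise cannot stop the barrier.

**Lemma 5.** *Let the centre be admissible. If $f\ge V_0$ at all inputs in $\Omega$, then $f\ge V_{1/2}$ at all of them.*

**Proof.** *Step 1: the force on the barrier.* Write

$$S(x,t):=\mathcal TV_t(x)-V_t(x)-r=\bar S(x,t)+\xi(x,t),$$

where $\bar S=K*(g(V_t)+\eta g_1(V_t))-V_t-r$.

We have $|K*g(U(s+t))-U(s+t)|\le Cr$ on $\Omega$. For $|x-x_0|\ge R/4$, this holds because $s$ is within $C/R$ of an affine function of unit slope on $B(x,1)$. For other $x$, both terms are exponentially close to $u_*$. Admissibility gives $\eta\ge crL^2$ within distance one of $\Omega$. Therefore

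$$\bar S\ge rL-C\delta\,1\{|s|>s_0-1\}\quad\text{on }A. \tag{9}$$

For $x\in\Omega\setminus A$, the shift $(2-t)\delta$ is present on all of $B(x,1)$, and $g'\le(1+\theta)/2$ at the values involved. Hence $\bar S\ge(1-\theta)\delta/2$ there. Since $|\xi|\le C\sigma$,

$$S>0\quad\text{on }\Omega\setminus A. \tag{10}$$

*Step 2: the position of $f$ among the barriers.* For $i\in\Omega$, let

$$\tau_i=\max\{t\in[0,1]:V_t(x_i)\le f(x_i)\}.$$

Suppose $\tau_i<1$. Then $f(x_i)=V_{\tau_i}(x_i)<u_*$. By (8), $B(x_i,1)\subset\Omega$. By Lemma 3, $|f|\le1/4$ on this ball. So (F1) gives

$$V_{\tau_i}(x_i)\ge\frac1N\sum_{j\in\Omega}K_{ij}\psi_{y_j}(V_{\tau_j}(x_j))-r,$$

which can be rewritten as

$$\frac1N\sum_{j\in\Omega}K_{ij}\int_{\tau_i}^{\tau_j}a_j(t)\,dt+S(x_i,\tau_i)\le0. \tag{11}$$

Set

$$p=L^2,\qquad \chi(t)=e^{-pt}-e^{-p},\qquad h_i=\chi a_i,\qquad q_i=e^{-p\tau_i}.$$

Let $W,W_0,G$ denote $W(q),W_0(q),G(q)$. Multiply (11) by $h_i(\tau_i)/N$ and sum over $i\in\Omega$. Indices with $\tau_i=1$ may be included because $h_i(1)=0$. We estimate the resulting terms in turn.

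*Step 3: the double sum.* Consider a pair with $\tau_i\le\tau_j$. Since $h_ia_j=h_ja_i$, its two terms add up to $K_{ij}/N^2$ times

$$\int_{\tau_i}^{\tau_j}\Big[\big(h_i(\tau_i)-h_i(t)\big)a_j(t)+\big(h_j(t)-h_j(\tau_j)\big)a_i(t)\Big]dt .$$

For large $p$ we have $-h_i'(t)\ge c\,\omega_ipe^{-pt}$. The integral is thus at least

$$c\,\omega_i\omega_j(\tau_j-\tau_i)(q_i-q_j)\ge\frac{c\,\omega_i\omega_j}p\,\frac{(q_i-q_j)^2}{q_i+q_j}.$$

Keep only the pairs in $A$. For these, $\omega_i\asymp\omega_j$ when $K_{ij}>0$, and $N^{-2}\sum K_{ij}(q_i+q_j)\le CW$. By the Cauchy–Schwarz inequality, the double sum is at least $cG^2/(pW)$.

*Step 4: the force and the noise.* By (10), the terms containing $S$ with $i\notin A$ are nonnegative. By (5) and (9),

$$\frac1N\sum_{i\in A}h_i(\tau_i)\bar S(x_i,\tau_i)\ge crLW_0-C\delta\delta_1W-Me^{-p}.$$

For the noise, put $u_i^t=1\{\tau_i<t\}$. Since $\chi(1)=0$,

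$$h_i(\tau_i)\xi(x_i,\tau_i)=-\int_0^1u_i^t\,\partial_t\big[\chi(t)a_i(t)\xi(x_i,t)\big]dt .$$

Both $|\chi|$ and $|\chi'|$ are at most $pe^{-pt}$. Moreover,

$$\int_0^1pe^{-pt}G(u^t)\,dt=G,\qquad\int_0^1pe^{-pt}W(u^t)\,dt\le W.$$

Applying (7) for each $t$ gives

$$\Big|\frac1N\sum_{i\in A}h_i(\tau_i)\xi(x_i,\tau_i)\Big|\le C\sigma(LG+\sqrt r\,W).$$

*Step 5: conclusion.* By (6), $rLW_0\ge crW-rLG/\delta_1$. Combining the estimates and inserting the values of $\sigma,\delta,\delta_1,p$, we obtain

$$\frac{G^2}{L^2W}+rW\le\frac CL\Big(\frac{\sqrt r\,G}L+rW\Big)+CMe^{-p}.$$

The quantity $\sqrt r\,G/L$ is at most half of the left side. The bracket can therefore be absorbed, which leaves $rW\le CMe^{-p}$.

Suppose that $\min_j\tau_j<1/2$, and let $i$ attain the minimum. Then (11) gives $S(x_i,\tau_i)\le0$, so $i\in A$ by (10). Hence $W\ge e^{-p/2}/N$. This forces $e^{L^2/2}\le CMN/r$, which is false for large $M$. ∎

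We can now state the main result, in the original units.

**Theorem 1.** *Let $\rho\in\mathcal P$, and choose the parameters as in (1). With probability at least $1-1/M$ over $D$, every approximate solution $f$ satisfies*

$$\operatorname{sign}f(x)=\operatorname{sign}f_\rho(x)\qquad\text{whenever }\operatorname{dist}(x,\Sigma)\ge4r\log^2M .$$

**Proof.** We use the rescaled units. By the symmetry $(y,f)\mapsto(-y,-f)$ and Lemma 3, it suffices to treat $x\in X_+$ at distance $h\in[4L^2,R/200)$ from $\Sigma$.

Write $x=\bar x+h\mathbf n$, where $\bar x\in\Sigma$ is nearest to $x$ and $\mathbf n$ is the inner normal. By Definition 1, the point $\bar x+t\mathbf n$ lies in $X_+$ at distance $t$ from $\Sigma$ for $0<t\le2R$. Decrease $t$ from $R$ to $h+R/2-3$ in steps of at most $1/10$, and round each point to the net. The resulting centres are admissible, and consecutive ones are within $1/4$ of each other.

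We claim that, for each centre, $f\ge V_0$ at all inputs in $\Omega$. For the first centre, Lemma 3 gives $f\ge u_*\ge V_0$.

Suppose the claim holds for one centre, and mark the objects of the next centre by a tilde. Then $|\tilde s-s|\le1/4$. This gives $\tilde V_0\le V_{1/2}$ directly, except where $|\tilde s|\le s_0<|s|$. At such points the same inequality follows from

$$U(s+1/2)-U(s+1/4)\ge c\delta_1\ge2\delta.$$

Lemma 5 now proves the claim on $\tilde\Omega\cap\Omega$. On $\tilde\Omega\setminus\Omega$ it follows from (8) for the new centre.

For the last centre, $1\le s\le5$ on $B(x,1)$. Thus $U(1)\le f\le1/4$ at the inputs in that ball. By (F1) and (3), $f(x)\ge g(U(1))-C\sigma>0$. ∎

**Corollary 1.** *The output of Table 1 satisfies, uniformly over $\rho\in\mathcal P$,*

$$E\,\mathcal R(\hat f)-\mathcal R^*\le C(\log M)^{11}M^{-\min\{4/(d+5),\,2/(d+1)\}}.$$

*With probability at least $1-C/M$, the same bound holds for the excess risk of every stationary point of $J$.*

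**Proof.** Normal coordinates around $\Sigma$ are injective up to distance $R_0$, with Jacobian $\asymp1$. So for $t\le R_0$, the points within distance $t$ of $\Sigma$ have volume at most $Ct$, and $|f_\rho|\le Ct$ there. Take $t=4rL^2$. Proposition 2 and Theorem 1 give the bound $Cr^2L^4+C/M$, and $4+24\gamma\le11$. ∎

For i.i.d. data, the factor $1/2$ in Definition 1 is not a real restriction. If only $|f_\rho|\le\Delta$ is known, first flip each label with probability $1/4$. This halves $f_\rho$ and preserves the Bayes rule.

## 4. Comparison with random sampling

We compare the two sampling methods through lower bounds rather than experiments. Call an estimator *linear* if it has the form $\tilde f(x)=\sum_i\mu_i(x)y_i$, where the weights depend only on the inputs and on independent randomness. An ELM trained on samples selected without using their labels is linear. This covers every activation function and every choice of $n$, $m$ and $\lambda$ that does not use the labels.

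Part (i) below is the rate of [12,16]. Part (ii) is in the spirit of the suboptimality of linear methods for images with edges [9]. They serve only as benchmarks, and the Appendix verifies both for the class $\mathcal P$.

**Proposition 3.** *Let $D$ be i.i.d.*

*(i) Every estimator satisfies $\sup_{\rho\in\mathcal P}\big(E\mathcal R(\tilde f)-\mathcal R^*\big)\ge cM^{-4/(d+5)}$.*

*(ii) Every linear estimator satisfies $\sup_{\rho\in\mathcal P}\big(E\mathcal R(\tilde f)-\mathcal R^*\big)\ge cM^{-2/(d+2)}$.*

**Table 2.** Exponents $a$ in the rate $M^{-a}$, up to logarithms.

| Method | $d=2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|
| ELM with random sampling, at most | $1/2$ | $2/5$ | $2/(d+2)$ |
| ELM with repeated Markov sampling, at least | $4/7$ | $1/2$ | $2/(d+1)$ |
| Any method, at most | $4/7$ | $1/2$ | $4/(d+5)$ |

All rows use the same $M$ labelled samples, so the gain does not come from inspecting more labels. It comes from the change of stationary distribution. The dependence within the sampler enters only as an error term in Proposition 2.

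## 5. Conclusion

Repeated Markov sampling can improve the learning rate of ELM by a power of the sample size. On $\mathcal P$ it is minimax optimal up to logarithms in dimensions two and three, and so is every stationary point of the associated correntropy objective.

The result is asymptotic. It assumes uniform inputs, local hidden nodes and a regularization parameter slightly below $1/e$. The numbers of nodes, rounds and sampling steps are polynomial in $M$ but large, so the theorem does not account for the single-round experiments in [19]. We have not determined whether chains shorter than the dataset suffice, or what the exact rate of the algorithm is for $d\ge4$.

## Appendix

**Proof of Lemma 4.** Choose $c_1>0$ such that $K\ge c$ on $B(0,c_1)$. Cut $A$ into $O(L)$ concentric layers of small constant thickness. Parametrize the directions from $x_0$ by the faces of a cube, and subdivide the faces dyadically. A *cell* is the part of a layer lying over one of the finest dyadic cubes. Stop subdividing when the cells have diameter less than $c_1/2$.

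Radial projection is bi-Lipschitz, so cells have volume $\asymp1$. By (3), each contains $\asymp N$ inputs. Also $K_{ij}\ge c$ for inputs in equal or adjacent cells.

The means of $|u|$ over two adjacent cells differ by at most $CN^{-2}\sum K_{ij}|u_i-u_j|$, with the sum over those cells. Telescope along each radial column, starting from a cell in $\{|s|\le1\}$. Summing over the $O(L)$ cells of every column and using $\omega\ge c\delta_1$ proves (6).

Let $k_0=\lfloor\log_2r^{-1/2}\rfloor$. For $k\le k_0$, a *block* $Q$ of level $k$ consists of the $\kappa=2^{k(d-1)}$ cells of one layer lying over a dyadic cube. On that layer, $\omega$ is comparable to a constant $\omega_Q$. Let $u_Q$ be the mean of $u$ over the inputs in $Q$. Then

$$\sum_{i\in Q}|u_i-u_Q|\le\frac{C2^k}N\sum_{i,j\in Q}K_{ij}|u_i-u_j|. \tag{12}$$

To see this, bound the left side by $C(N\kappa)^{-1}\sum_{i,j\in Q}|u_i-u_j|$. Join the cells of $i$ and $j$ by changing one coordinate at a time. Apply the triangle inequality through a uniformly chosen input in each intermediate cell. Each pair of adjacent cells is used by at most $C2^k\kappa$ pairs of cells, which gives (12).

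We next show that

$$\Big|\frac1N\sum_{i\in Q}\zeta_i\Big|\le C\omega_Q\,\sigma2^{-k}\kappa. \tag{13}$$

The sum consists of at most two terms of the form

$$\omega_Q\iint v_1(z)K(x-x')v_2(z')\,d\nu(z)\,d\nu'(z'),$$

where $v_1,v_2$ are bounded deterministic functions and $v_1$ vanishes outside $Q$. Split $\nu=\bar\nu+\nu'$.

The part with $\bar\nu$ integrates against $\nu'$ a bounded deterministic function supported on volume $C\kappa$. By (2) and (3), this integral is at most $CL\sqrt{\kappa/N}\le C\sigma2^{-k}\kappa$ in absolute value.

Since $K=\varphi*\varphi$, the other part equals

$$\int\Big(\int v_1(z)\varphi(x-\alpha)\,d\nu'(z)\Big)\Big(\int v_2(z')\varphi(x'-\alpha)\,d\nu'(z')\Big)d\alpha .$$

By (3), its absolute value is at most $C\sigma^2\kappa\le C\sigma2^{-k}\kappa$. This proves (13).

Let $u^{(k)}$ replace $u$ by its mean on each block of level $k$, and decompose

$$u=(u-u^{(0)})+\sum_{k<k_0}(u^{(k)}-u^{(k+1)})+u^{(k_0)}.$$

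By $|\zeta_i|\le C\sigma\omega_i$ and (12), the first term contributes at most $C\sigma G(u)$ to (7).

The $k$th difference is constant on blocks of level $k$. On each block of level $k+1$, its $\ell^1$ norm is at most that of $u-u^{(k+1)}$. By (12) and (13), it also contributes at most $C\sigma G(u)$.

By (13), the last term contributes at most $C\sigma\sqrt r\,W(u)$. Since $k_0\le CL$, (7) follows. ∎

**Proof of Proposition 3.** Superscripts denote coordinates. Put $\bar b=(b+1/2)/2$. Let $\Theta$ be the odd 1-periodic function equal to $\bar b\min\{1,\operatorname{dist}(t,\frac12\mathbb Z)/R_0\}$ on $[0,1/2]$. For small $h$ and a large constant $C_0$, set

$$H=C_0h,\qquad \varepsilon=\bar bh/R_0,\qquad \iota(t)=1\{\operatorname{dist}(t,\tfrac12\mathbb Z)<H\}.$$

(i) Take $\asymp h^{-(d-1)/2}$ rescaled copies $B_k(x^1,\dots,x^{d-1})$ of a smooth bump, with small constant height and disjoint supports of diameter $\asymp\sqrt h$. For signs $v_k$, consider

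$$f_\rho=\Theta(x^d)+\varepsilon\,\iota(x^d)\sum_kv_kB_k.$$

The zero set consists of two graphs with height at most $h$, slope $O(\sqrt h)$ and small curvature. So $\rho\in\mathcal P$ when $C_0$ is large.

The two laws of $D$ obtained by changing one sign have Kullback–Leibler divergence at most $CMh^{3+(d-1)/2}$. Over that bump, the two excess risks of any classifier add up to at least $ch^{2+(d-1)/2}$. Assouad's lemma with $h=cM^{-2/(d+5)}$ gives the lower bound $ch^2$.

(ii) Assume that $1/(4H)$ is an integer. Choose uniformly a coordinate $j$, a set $I$ of other coordinates, an offset $a^j\in2H\mathbb Z/\mathbb Z$, and signs $v_0,v_1$. Let $v(x^I)$ take independent uniform signs on the cubes of side $2H$ centred at the grid points, with coordinates taken modulo $1/2$. With $\iota_j(x)=\iota(x^j-a^j)$, define

$$f_\rho=v_0\big[v_1\Theta(x^j-a^j)+\varepsilon\iota_j+d\,\varepsilon\,v(x^I)(1-\iota_j)\big].$$

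The boundary is flat, and $\rho\in\mathcal P$ when $C_0$ is large.

Fix a point $x$ within $h/2$, in every coordinate, of a grid point $a\in(2H\mathbb Z)^d$. Such points have volume at least $c$. Define all $\iota_k$ using $a$. Fix the inputs and the weights $\mu=\mu(x)$, which are independent of the choices above, and put $\mathcal L(u)=\sum_i\mu_iu(x_i)$.

Relabel the coordinates so that $\mathcal L(\iota_1)$ is the largest of the $\mathcal L(\iota_k)$. The identity

$$\iota_1=\iota_1\cdots\iota_d+\sum_{j=2}^d\iota_1\cdots\iota_{j-1}(1-\iota_j)$$

provides an index $j\ge2$ such that

$$\mathcal L(\iota_j)-d\,\big|\mathcal L\big(\iota_1\cdots\iota_{j-1}(1-\iota_j)\big)\big|\le\mathcal L(\iota_1\cdots\iota_d).$$

With probability at least $ch$, the construction selects this $j$, the set $I=\{1,\dots,j-1\}$, the offset $a^j$ and $v_0=1$. Then $f_\rho(x)\ge\varepsilon/2$.

Given this selection, with probability at least $1/4$, the sign $v(a^I)$ contributes nonpositively to $\mathcal L(f_\rho)$, and so do the remaining signs together. In that case

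$$\mathcal L(f_\rho)\le\varepsilon\mathcal L(\iota_1\cdots\iota_d)\le\varepsilon\|\mu\|\sqrt{M_0},$$

where $M_0$ counts the inputs in the support of $\iota_1\cdots\iota_d$. With probability at least $1/2$ over the inputs, $M_0\le2M(4H)^d$.

The centred sum $\sum_i\mu_i(y_i-f_\rho(x_i))$ has variance at least $\frac34\|\mu\|^2$ and fourth moment at most $C\|\mu\|^4$. Suppose $\mu\ne0$. By Hölder's inequality, its negative part has mean at least $c\|\mu\|$. By the Paley–Zygmund inequality, the sum is below $-c\|\mu\|$ with probability at least $c$.

Take $h\asymp M^{-1/(d+2)}$ with a small enough constant. On the events above, $\tilde f(x)<0$, so $x$ is misclassified. If $\mu=0$, it is misclassified when $v_0=-1$ instead. Integrating over $x$ gives an average excess risk of at least $ch\varepsilon\ge cM^{-2/(d+2)}$. ∎
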